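\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Fb}{\overline{F}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\mainmatter
\title{The Price of Truncation in Scheduling an M/G/1 Queue with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Truncation in an M/G/1 Queue}
\institute{}
\maketitle

\begin{abstract}
Kamble and Walrand showed that a stable M/G/1 queue can be scheduled almost optimally from its service time distribution truncated at a large level $s$. Their error bound is at least of first order in the load of the discarded tail. We prove a second order bound for their policy. For a Pareto tail of index $\alpha>1$, $\alpha\neq2$, it improves $s^{1-\alpha}$ to $s^{-\min(\alpha,2\alpha-2)}$, which is the exact order.

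We then consider all policies that keep no memory between busy periods and know only the distribution up to $s$ and a bound $\mu\ge 2s$ on the mean of the longer jobs. None has a smaller worst-case error, up to a load-dependent constant and a logarithmic factor that is bounded for regularly varying tails. For a class of heavy tails with finite variance, and $\mu^2P(X>s)\to0$, we also find the constant: the least worst-case error is asymptotic to $\kappa P(X>s)$, with $\kappa$ explicit. The policy of Kamble and Walrand has twice this worst-case error, and a reweighted version of it attains the minimum.
\end{abstract}

\section{Introduction}

A single server receives a Poisson stream of jobs, may preempt them freely, and wishes to minimize their mean sojourn time. If service times are visible on arrival, it should serve the job with the shortest remaining processing time \cite{schrage}. If it sees only the age of each job, meaning the service received so far, it should serve the job with the highest Gittins index \cite{gittins,aar,sh}. This index depends on the whole service time distribution, including the tail, about which one usually has the least information.

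Kamble and Walrand \cite{kw} proposed to dispense with the tail. Their policy, PO-LCFS, schedules the jobs of age below $s$ optimally for the truncated service time $X\wedge s$. Older jobs go to a low priority queue, served in preemptive last-come-first-served (LCFS) order. They proved that the excess cost tends to zero as $s\to\infty$ whenever the load is below one. Their proof counts all the time spent in the low priority queue as a loss, so the resulting bound is at least of order $E(X-s)^+$.

Later work has studied other kinds of partial knowledge. With no knowledge of the distribution, one can stay within a factor $O(\log\frac1{1-\rho})$ of the optimum as the load $\rho$ tends to one \cite{bkz}. Moseley, Newman, Pruhs and Zhou \cite{mnpz} show, for a finite set of jobs, that the Gittins policy is brittle under small errors in the distributions, and they give a robust variant. Ramakrishna, Harlev and Scully \cite{rhs}, whose work is the closest to ours after \cite{kw}, prove finite-sample guarantees for the Gittins policy of an empirical distribution and use truncation to improve its rate of convergence. Gast, Gaujal and Obrecht \cite{ggo} analyze a shifted empirical index for bounded service times. To our knowledge, the published guarantees for truncation are of first order in the load of the tail, and no matching lower bound is known.

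How much does truncation really cost, and could another policy make better use of the same information? We answer both questions up to constants for regularly varying tails, and with exact constants for a class of heavy tails with finite variance.

\subsection{An overview of the results}

Let $p=P(X>s)$. Theorem~\ref{th:upper} shows that, at a fixed load, the error of PO-LCFS is at most of order
\[
 L\,p\,E[(X\wedge s)^2]+\big(E[X;X>s]\big)^2,
 \qquad L=1+\log\frac{P(X>s/2)}{P(X>s)} .
\]
It holds for every distribution and every $s$ with $p>0$. Theorem~\ref{th:lower} gives a lower bound of the same form, without $L$, on the worst-case error of any policy that does not know the tail and keeps no memory between busy periods. The distribution below $s$ is arbitrary, and only the tail is chosen adversely, subject to a bound on its mean. For $P(X>s)\sim cs^{-\alpha}$ the orders are as follows.
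\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccc}
\hline
 & $1<\alpha<2$ & $\alpha=2$ & $\alpha>2$\\ \hline
Upper bound of \cite{kw} & $s^{1-\alpha}$ & $s^{-1}$ & $s^{1-\alpha}$\\
Upper and worst-case lower bounds here & $s^{2-2\alpha}$ & $s^{-2}\log s$ & $s^{-\alpha}$\\ \hline
\end{tabular}
\end{center}

Theorem~\ref{th:exact} covers regularly varying tails with $\alpha>2$, lognormal tails and heavy Weibull tails. It splits the worst-case error of PO-LCFS into two equal parts. A server that does not know the tail cannot tell when a long job is about to finish, and so fails to favor it. This costs $\kappa p$ and cannot be avoided. In addition, truncation creates an atom at $s$, so PO-LCFS favors jobs that approach age $s$ although they are not about to finish. This costs another $\kappa p$. The second loss disappears if long jobs receive a small weight in the truncated problem.

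Our starting point is the representation of cost as an integral of so-called $r$-work, due to Scully, Grosof and Harchol-Balter \cite{sgh} and extended to general holding costs in \cite{sh}. Lemma~\ref{lem:cost} is a version of their result. The new steps are an exact decomposition of the error, in which the first order terms cancel, and a lower bound that hides an atom at a random place in the tail. That small displacements of an atom can hurt the Gittins policy was already noted in \cite{mnpz,ggo}.

\section{Model and Results}

Jobs arrive at rate $\lambda$ and have positive i.i.d.\ service times. Policies are work-conserving. They observe arrivals, ages and completions, and they may preempt, randomize and share the server. As in \cite{kw}, the objective is the expected sum $V(u,G)$ of the sojourn times in one busy period, under the policy $u$ and the service time distribution $G$. Thus a policy may learn within a busy period, but it starts afresh in the next one. If the load $\rho_G=\lambda E_G(X)$ is below one, the mean sojourn time is $T(u,G)=(1-\rho_G)V(u,G)$. Let $V^*(G)$ and $T^*(G)$ be the infima over $u$, and put
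\[
 \Err(u,G)=T(u,G)-T^*(G).
\]

Fix a distribution $F$ with load $\rho<1$, write $\Fb=1-F$, and fix $s>0$ with $\Fb(s)>0$. A job is \emph{long} if $X>s$. For $X\sim F$, let
\[
 p=\Fb(s),\qquad m(a)=E(X\wedge a),\qquad M=E[(X\wedge s)^2],\qquad L=1+\log\frac{\Fb(s/2)}{p}.
\]
For $\eta\ge0$, the \emph{$\eta$-truncated queue} has service times $X\wedge s$. Its objective is the weighted sum of sojourn times, with weight $\eta$ for long jobs and weight $1$ for the others. A job's weight is not seen before it leaves.

\begin{definition}[Weighted PO-LCFS]
For $\eta\in(0,1]$, the policy $u_\eta$
\begin{enumerate}
\item gives preemptive priority to the jobs of age less than $s$, and schedules them by any optimal policy for the $\eta$-truncated queue, and
\item serves the remaining jobs in preemptive LCFS order.\footnote{We order jobs by their arrival to the system. Ordering them by their entry to the low priority queue gives the same cost. The two orders differ only by a permutation of the jobs that enter during one high priority busy period, and this permutation is independent of their i.i.d.\ residual service times.}
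\end{enumerate}
\end{definition}
The policy $u_1$ is PO-LCFS, and every $u_\eta$ uses $F$ only on $[0,s]$. The optimal policy in the first item exists, because the Gittins policy minimizes mean holding cost in the M/G/1 queue, also when the costs are positive and unknown \cite[Theorem V.1 and Section V-A]{sh}. Here its index at age $a<s$ is
\[
 \sup_{a<b\le s}\frac{F(b)-F(a)+\eta p\,\mathbf 1_{\{b=s\}}}{m(b)-m(a)} .
\]

\begin{theorem}\label{th:upper}
For every $F$ with $\rho<1$, every $s$ with $p>0$ and every $\eta\in(0,1]$,
\[
 \Err(u_\eta,F)\le\frac{\lambda}{(1-\rho)^2}\Big(27\,L\,pM+2\big(E[X;X>s]\big)^2\Big).
\]
\end{theorem}
Since $Lp\le\Fb(s/2)$ and $M\le sE(X)$, the bound tends to zero, which recovers the asymptotic optimality proved in \cite{kw}. If $E(X^\alpha)<\infty$ for some $\alpha\ge1$, the bound is $o(s^{-\min(\alpha,2\alpha-2)})$.

To describe ignorance of the tail, let $\G(s,\mu)$ be the set of distributions $G$ that agree with $F$ on $[0,s]$ and satisfy $\mu_G:=E_G[X\mid X>s]\le\mu$. Their largest load is $\hat\rho=\lambda(E[X;X\le s]+p\mu)$. The \emph{price of truncation} is
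\[
 \Delta(s,\mu)=\inf_u\ \sup_{G\in\G(s,\mu)}\Err(u,G).
\]

\begin{theorem}\label{th:lower}
If $p>0$, $\mu\ge2s$ and $\hat\rho<1$, then
\[
 \frac{1-\hat\rho}{7000}\,\lambda p\,(M+p\mu^2)\ \le\ \Delta(s,\mu)\ \le\ \frac{27L}{(1-\hat\rho)^2}\,\lambda p\,(M+p\mu^2).
\]
Every $u_\eta$ meets the upper bound.
\end{theorem}

For exact constants we use the following condition.
\begin{quote}
(H) $F$ has unbounded support, $E(X^2)<\infty$, and $\Fb(s-1)/\Fb(s)\to1$. Moreover, there are $K<\infty$ and $\ell(s)\in(0,s]$ such that $\Fb(s-\ell(s))\le K\Fb(s)$ for large $s$, and $sE(X-\varepsilon\ell(s))^+\to0$ for every $\varepsilon>0$.
\end{quote}
It holds for regularly varying tails of index $\alpha>2$ with $\ell(s)=s/2$, for lognormal tails with $\ell(s)=s/\log s$, and for Weibull tails of shape $k<1$ with $\ell(s)=s^{1-k}$. Let $c_r$ be the largest maximizer of $F(b)-m(b)/r$ over $b\in[0,\infty]$, and define
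\[
 \kappa=\frac12\int_0^\infty\Big(\frac1{1-\rho}-\frac1{1-\lambda m(c_r)}\Big)dr .
\]

\begin{theorem}\label{th:exact}
Suppose that $\rho<1$ and {\rm(H)} holds. Let $s\to\infty$, with $\mu=\mu(s)\ge2s$ and $p\mu^2\to0$. Then $0<\kappa<\infty$ and, for each fixed $\eta\in(0,1]$,
\[
 \frac{\Delta(s,\mu)}p\to\kappa,\qquad
 \sup_{G\in\G(s,\mu)}\frac{\Err(u_\eta,G)}p\to(1+\eta^2)\kappa,\qquad
 \frac{\Err(u_\eta,F)}p\to\eta^2\kappa .
\]
If instead $\eta=\eta(s)\to0$, the last two limits are $\kappa$ and $0$.
\end{theorem}
Thus a vanishing weight gives an asymptotically minimax policy, whose error under $F$ itself is of smaller order than that of PO-LCFS. The choice $\mu=\max(2s,\mu_F)$, which puts $F$ in the class, is allowed because $p\mu_F^2\le E[X^2;X>s]\to0$.

\begin{corollary}\label{cor}
Let $\rho<1$, let $\Fb$ be regularly varying with tail index $\alpha>1$, and let $\mu=\max(2s,\mu_F)$. Then $\Delta(s,\mu)=\Theta(pM)$ as $s\to\infty$. Both $\Delta(s,\mu)$ and $\Err(u_1,F)$ are $\Theta(s^2p^2)$ if $\alpha<2$, and $\Theta(p)$ if $\alpha>2$.
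\end{corollary}

\subsection{A formula for the cost}

In this subsection we consider any M/G/1 queue with load $\rho<1$ whose jobs carry i.i.d.\ pairs $(X,w)$. The weight $w\ge0$ is bounded and is not seen before completion. Let $V_w(u)$ be the expected weighted sum of sojourn times in a busy period $[0,B]$. For $r>0$ and $b\in[0,\infty]$, put
\[
 \psi_r(b)=E[w;X\le b]-m(b)/r,\qquad m(b)=E(X\wedge b).
\]
This function is right-continuous and jumps only upwards, so it has a largest maximizer $b_r(a)$ on $[a,\infty]$. The map $b_r(a)$ is nondecreasing in $r$ and in $a$, and $b_r$ is right-continuous and constant on each interval $[a,b_r(a)]$.

Let $\varphi_r(a)=\psi_r(b_r(a))-\psi_r(a)$. It is a maximum of affine functions of $1/r$, and it tends to $0$ as $r\downarrow0$. Therefore
\begin{equation}\label{eq:env}
 \varphi_r(a)=\int_0^r\big(m(b_v(a))-m(a)\big)\frac{dv}{v^2},\qquad \varphi_\infty(a)=E[w;X>a].
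\end{equation}
Define the nondecreasing functions
\begin{align*}
 n(r)&=m(b_r(0)), & q(r)&=\int_0^\infty\big(m(b_r(a))-m(a)\big)da,\\
 \beta(r)&=\frac1{1-\lambda n(r)}, & \Phi(r)&=\int_0^\infty\varphi_r(a)\,da=\int_0^r q(v)\frac{dv}{v^2},
\end{align*}
and let $J=\int_0^\infty\beta\,d\Phi$. From the definitions and (\ref{eq:env}),
\begin{equation}\label{eq:basic}
 \int_0^\infty n(r)\frac{dr}{r^2}=E(w),\qquad \Phi(\infty)=E(wX),\qquad
 E[(X\wedge b_r(0))^2]\le 2q(r)\le E(X^2).
\end{equation}
Let $a_i(t)$ be the age of job $i$, which stays equal to $X_i$ after completion. Summing over the jobs that have arrived by time $t$, set
\[
 W_r(t)=\sum_i\big(X_i\wedge b_r(a_i(t))-a_i(t)\big),\qquad
 Z_r(t)=\sum_i\big(X_i\wedge b_r(a_i(t))-X_i\wedge b_r(0)\big).
\]
The process $W_r$ is the $r$-work of \cite{sgh,sh}, and $Z_r$ is nondecreasing. We prove their result in the form that we need, for a single busy period and with a remainder term.

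\begin{lemma}\label{lem:cost}
Every policy satisfies
\begin{equation}\label{eq:cost}
 V_w(u)\ge\frac J{1-\rho}+\int_0^\infty\beta(r)\,E\Big[\int_0^BW_r(t-)\,dZ_r(t)\Big]\frac{dr}{r^2}.
\end{equation}
If $w$ is bounded away from zero, then $\inf_uV_w(u)=J/(1-\rho)$.
\end{lemma}
\begin{proof}
Let $I(r)=E\int_0^BW_r(t)\,dt$. Given the observed history, an unfinished job of age $a$ has the law of $(X,w)$ given $X>a$. Hence (\ref{eq:env}) gives
\begin{equation}\label{eq:wine}
 V_w(u)=\int_0^\infty I(r)\frac{dr}{r^2}.
\end{equation}
Let $t_i$ be the arrival times and $\xi_i=X_i\wedge b_r(0)$. On $[0,B]$ we have $W_r(t)=\sum_{t_i\le t}\xi_i+Z_r(t)-t$, and $W_r(0-)=W_r(B)=0$. The chain rule for $W_r^2/2$ yields
\begin{equation}\label{eq:chain}
 \int_0^BW_r\,dt=\sum_iW_r(t_i-)\xi_i+\int_0^BW_r(t-)\,dZ_r(t)+\frac12\sum_t\big(W_r(t)-W_r(t-)\big)^2 .
\end{equation}
By the compensation formula for Poisson arrivals, the first sum has mean $\lambda n(r)I(r)$.

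All jumps are positive. So the last term is at least $\sum_iY_i$, where $Y_i$ is half the sum of the squared jumps of $a\mapsto X_i\wedge b_r(a)$, including the initial jump $\xi_i$. Apply the same chain rule to job $i$ served alone. The integral against $dZ_r$ then vanishes, because $b_r$ is constant near any $a$ with $b_r(a-)>a$. Hence $Y_i=\int_0^{X_i}(X_i\wedge b_r(a)-a)\,da$, whose mean is $q(r)$. By Wald's identity, $E\sum_iY_i=q(r)/(1-\rho)$.

To prove (\ref{eq:cost}) we may assume $V_w(u)<\infty$, so that $I(r)<\infty$ for almost every $r$. Take expectations in (\ref{eq:chain}), solve for $I(r)$, and substitute in (\ref{eq:wine}).

For the second claim, fix $r_1>0$ and $\gamma>1$, and let $r_j=\gamma^{j-1}r_1$. The \emph{level} of a job of age $a$ is the least $j\ge1$ with $b_{r_j}(a)>a$. Since $w$ is bounded away from zero, each job's level is almost surely bounded over its lifetime. Consider the policy that selects the latest arrival among the jobs of lowest level $j$ and serves it up to age $b_{r_j}(a)$. It selects again at that age, or earlier if there is an arrival or a completion. An uninterrupted run raises the job's level, so there are finitely many selections in a busy period.

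The process $Z_{r_j}$ increases only during runs selected at a level above $j$. During such a run no waiting job contributes to $W_{r_j}$. For $r=r_j$, the middle term on the right of (\ref{eq:chain}) therefore vanishes. The last term equals $\sum_iY_i$ almost surely, since one job is served at a time. It follows that
\[
 (1-\rho)I(r_j)\le\beta(r_j)q(r_j).
\]
Here finiteness of $I(r_j)$ follows by first applying the chain rule on $[0,B\wedge t]$, where (\ref{eq:chain}) holds with $\le$, and then letting $t\to\infty$. By monotonicity, $(1-\rho)I(r)\le\beta(\gamma r)q(\gamma r)$ for $r\ge r_1$. These values of $r$ contribute at most $\gamma J/(1-\rho)$ to (\ref{eq:wine}).

The values $r<r_1$ charge a job of age $a$ at rate $\varphi_{r_1}(a)/P(X>a)$, which is zero unless its level is $1$. A job at level $1$ waits only for busy periods of later arrivals with service times $X\wedge b_{r_1}(0)$. Each unit of its service thus takes mean time $\beta(r_1)$, and the contribution is $\beta(r_1)\Phi(r_1)/(1-\rho)$. Let $r_1\downarrow0$ and $\gamma\downarrow1$. \qed
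\end{proof}

\begin{lemma}\label{lem:elem}
If $w\ge w_0>0$, then
\begin{equation}\label{eq:nlow}
 E(X)-n(r)\le2E(X-w_0r/2)^+ .
\end{equation}
If $w\le1$, then for every $a\ge0$,
\begin{gather}
 n(r)\le m(a)+rP(X>a),\label{eq:nup}\\
 \int_a^\infty\varphi_r(z)\,dz\le\min\Big\{\frac r2P(X>a),\ E(X-a)^+\Big\}.\label{eq:phi}
\end{gather}
\end{lemma}
\begin{proof}
Let $c=b_r(0)$, so that $E(X)-n(r)=E(X-c)^+$. From $\psi_r(\infty)\le\psi_r(c)$ we get $w_0rP(X>c)\le E(X-c)^+$. Thus
\[
 E(X-c)^+\le\tfrac12w_0rP(X>c)+E(X-w_0r/2)^+\le\tfrac12E(X-c)^++E(X-w_0r/2)^+,
\]
which is (\ref{eq:nlow}). Inequality (\ref{eq:nup}) is trivial for $a\ge c$, and for $a<c$ it follows from $\psi_r(a)\le\psi_r(c)$. Finally, for $b\ge z$,
\[
 \psi_r(b)-\psi_r(z)=E\Big[w\mathbf 1_{\{X\le b\}}-\frac{X\wedge b-z}r;\,X>z\Big]\le E\Big[\Big(1-\frac{X-z}r\Big)^+;\,X>z\Big].
\]
Taking $b=b_r(z)$ and integrating over $z\ge a$ gives (\ref{eq:phi}). \qed
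\end{proof}

\subsection{The upper bound}

We now compare several queues and mark their quantities by an index $e$. The index $e=\eta$ denotes the $\eta$-truncated queue. The index $e=G$ denotes a stable queue with unit weights whose distribution $G$ agrees with $F$ on $[0,s]$. Unmarked expectations and $m$ refer to $F$.

Let $\rho_e$ be the load of queue $e$ and $\bb_e=1/(1-\rho_e)$. Let $\omega_\eta=\eta p$ and $\omega_G=p$. The function $\psi^0_r$ is constant on $[s,\infty]$, and
\begin{equation}\label{eq:compare}
 \psi^e_r=\psi^0_r\ \text{ on }[0,s),\qquad
 \psi_r^0(s)\le\max_{b\ge s}\psi^e_r(b)\le\psi^0_r(s)+\omega_e .
\end{equation}
Consequently $0\le\varphi_r^e-\varphi_r^0\le\omega_e$. Also, either $b^e_r(0)=b^0_r(0)<s$ or $b_r^e(0)\ge s$, and so $n_e\ge n_0$. By (\ref{eq:basic}), the measure $(n_e-n_0)\,dr/r^2$ has mass $\omega_e$.

For $e\ne0$, define $\Gamma_e=P_e+Q_e$, where
\[
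 P_e=\int_0^\infty(\Phi_e-\Phi_0)\,d\beta_e,\qquad
 Q_e=\lambda\int_0^\infty\Big(\bb_e\bb_0\frac M2-\beta_e\beta_0q_0\Big)(n_e-n_0)\frac{dr}{r^2}.
\]
Since $q_0\le M/2$, both terms are nonnegative, and
\begin{equation}\label{eq:Q}
 Q_e\le\lambda\bb_e^{\,2}\,\omega_eM/2 .
\end{equation}

\begin{lemma}\label{lem:dec}
For $\eta\in(0,1]$,
\begin{equation}\label{eq:dec}
 \Err(u_\eta,G)=D_\eta+\Gamma_G,
\end{equation}
where $D_\eta\ge0$ does not depend on the tail of $G$ and satisfies
\begin{equation}\label{eq:D}
 (c-1)D_\eta\le\Gamma_{c\eta}-c\,\Gamma_\eta\qquad\text{for every }c>0 .
\end{equation}
In particular, $D_\eta\le\eta\Gamma_2$.
\end{lemma}
\begin{proof}
Let $\overline W=\lambda\bb_0M/2$. By the Pollaczek--Khinchine formula, this is the mean workload of the truncated queue. Write
\[
 J_e-J_0=\int\beta_e\,d(\Phi_e-\Phi_0)+\int(\beta_e-\beta_0)\,d\Phi_0 .
\]
Integrate the first term by parts, noting that $\beta_e(\infty)=\bb_e$ by (\ref{eq:nlow}). In the second, use $\beta_e-\beta_0=\lambda\beta_e\beta_0(n_e-n_0)$. With (\ref{eq:basic}) we obtain
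\begin{align}
 J_G&=J_0+p\,\bb_G(\mu_G+\overline W)-\Gamma_G,\label{eq:JG}\\
 J_\eta&=J_0+\eta p\,\bb_0(s+\overline W)-\Gamma_\eta.\label{eq:Jeta}
\end{align}

Consider $u_\eta$ in steady state, and let $S$ be the time that a job spends in the high priority queue. Put $A=E[S;X\le s]$ and $A'=E[S;X>s]$. Neither depends on the tail.

A long job leaves exactly when the server has cleared the high priority work that it found, its own work, and the work of all later arrivals. Since Poisson arrivals see time averages, its mean sojourn time is $\bb_G(\overline W+\mu_G)$. Hence
\[
 T(u_\eta,G)=A+p\,\bb_G(\mu_G+\overline W).
\]
By Lemma~\ref{lem:cost}, $T^*(G)=J_G$. Subtracting (\ref{eq:JG}) gives (\ref{eq:dec}) with $D_\eta=A-J_0$. This is nonnegative by (\ref{eq:cost}) for the $0$-truncated queue.

Optimality in the $\eta$-truncated queue means that $A+\eta A'=J_\eta$, whereas $A+c\eta A'\ge J_{c\eta}$. Therefore $(c-1)A\le cJ_\eta-J_{c\eta}$, and (\ref{eq:Jeta}) turns this into (\ref{eq:D}). The choice $c=2/\eta$ gives $D_\eta\le\eta\Gamma_2/(2-\eta)\le\eta\Gamma_2$. \qed
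\end{proof}

The next lemma shows that, at scale $r$, the tail affects only ages close to $s$. Call $a\in[0,s)$ \emph{$r$-exposed} if $m(s)-m(z)\le2r\Fb(z)$ for all $z\in[a,s)$. The exposed ages form an interval ending at $s$.

\begin{lemma}\label{lem:window}
Let $e=G$ or $e=\eta\le2$. If $a<s$ is not $r$-exposed, then $b^e_r(a)=b^0_r(a)<s$ and $\varphi^e_r(a)=\varphi^0_r(a)$. If $a$ is $r$-exposed, then
\begin{equation}\label{eq:window}
 s-a\le2r\Big(1+\log\frac{\Fb(a)}p\Big),
\end{equation}
and also $s-a\le4Lr$.
\end{lemma}
\begin{proof}
If $m(s)-m(z)>2r\Fb(z)$ for some $z\in[a,s)$, then $\psi^0_r(z)-\psi^0_r(s)>\Fb(z)+p\ge\omega_e$. The first claim now follows from (\ref{eq:compare}).

If $a$ is exposed, the function $f(z)=m(s)-m(z)$ satisfies $-f'=\Fb\ge f/(2r)$ almost everywhere on $[a,s]$. When $s-a>2r$, this gives
\[
 2r\Fb(a)\ge f(a)\ge f(s-2r)\,e^{(s-a)/(2r)-1}\ge2rp\,e^{(s-a)/(2r)-1}.
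\]
This proves (\ref{eq:window}), which is trivial when $s-a\le2r$. If $a\ge s/2$, it gives $s-a\le2Lr$. Otherwise $s/2$ is exposed too, and so $s\le4Lr$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Lemma~\ref{lem:window} controls the ages below $s$, and (\ref{eq:phi}) controls those above $s$. With $C=4L+\frac12$ they give
\[
 \Phi_F(r)-\Phi_0(r)\le p\min(Cr,\mu_F),\qquad \Phi_2(r)-\Phi_0(r)\le8Lpr .
\]
By (\ref{eq:nlow}) and the inequality $(X-v)^+\le(X\wedge s-v)^++(X-s)^+$,
\[
 \int_0^\infty(r\wedge z)\,dn_F(r)=\int_0^z\big(E(X)-n_F(r)\big)dr\le2M+2zp\mu_F .
\]
In the same way, $\int_0^\infty r\,dn_2(r)\le2M$. For both queues, $d\beta_e\le\lambda(1-\rho)^{-2}dn_e$. Taking $z=\mu_F/C$ and adding (\ref{eq:Q}), we get
\[
 \Gamma_F\le\frac{\lambda p}{(1-\rho)^2}\Big(2CM+2p\mu_F^2+\frac M2\Big),\qquad
 \Gamma_2\le\frac{\lambda p}{(1-\rho)^2}(16L+1)M .
\]
By Lemma~\ref{lem:dec}, the error is at most $\Gamma_F+\Gamma_2$. The coefficients of $M$ add up to $24L+\frac52\le27L$. \qed
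\end{proof}

\subsection{The lower bound}

For $x>s$, let $G_x$ agree with $F$ on $[0,s]$ and put mass $p$ at $x$. A server that knows $x$ lets other jobs wait while a long job is close to age $x$. A server that does not know $x$ must either keep them waiting over a long range of ages, or serve them at the wrong moment. The next lemma quantifies this choice. Let $\pi$ be the probability that a busy period contains a long job; it does not depend on the tail.

\begin{lemma}\label{lem:atom}
Let $0<h\le h'\le s$ satisfy $\Fb(h')\le\frac12P(X\ge h)$. Let $R\ge4h'$, $y\ge2R$ and $\theta=1/(1-\lambda m(h))$. Suppose that $G_{s+2y}$ has load below one. Then every policy $u$ satisfies
\[
 \delta:=\sup_{s+y\le x\le s+2y}\big(V(u,G_x)-V^*(G_x)\big)\ \ge\ \pi\,\frac{y-2R}{2y+\theta R}\int_0^R\big(\theta-\beta_0(r)\big)^+dr .
\]
\end{lemma}
\begin{proof}
Assume $\delta<\infty$, and put $x_1=s+y$ and $x_2=s+2y$. Throughout, $r\le R$ and $x\in[x_1,x_2]$. Since $r<x-s$, under $G_x$ we have $\psi_r(b)<\psi_r(s)$ for all $b>s$. Therefore
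\begin{equation}\label{eq:bx}
 b_r^{G_x}(a)=\begin{cases}b^0_r(a)\wedge s,&a\le s,\\ a,&s<a<x-r,\\ \infty,&x-r\le a<x.\end{cases}
\end{equation}
In particular $\beta_{G_x}(r)=\beta_0(r)$, and Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:rem}
 \delta\ge\int_0^R\beta_0(r)\,E_{G_x}\Big[\int_0^BW_r(t-)\,dZ_r(t)\Big]\frac{dr}{r^2}.
\end{equation}

Couple the systems for all $x$ by using the same arrivals, the same set of long jobs, the same short service times and the same randomization. In the system $x_2$, let $\Lambda(t)$ be the largest age attained by time $t$, and let $\tau(a)$ be the first time that $\Lambda=a$. For $s<a\le x_2$, this time is finite exactly when the busy period contains a long job. Off this event, all counts and increments below are taken to be zero. The system $x$ coincides with the system $x_2$ before $\tau(x)$, because no long job has yet finished in either.

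\emph{Step 1: few young jobs are kept waiting.} Let $N(a)$ be the number of unfinished jobs of age below $h$ at time $\tau(a)$. Take $x=x_2$. By (\ref{eq:bx}), $dZ_r\ge d\Lambda$ while $s<\Lambda<x_2-R$. Since $\Lambda$ is continuous,
\[
 \int_0^BW_r(t-)\,dZ_r(t)\ge\int_s^{x_2-R}W_r(\tau(a))\,da .
\]
By (\ref{eq:env}), an unfinished job of age $z<h$ contributes $\varphi^{G_x}_R(z)/\Fb(z)$ to the conditional mean of $\int_0^RW_r\,dr/r^2$. Using $b=h'$ in the maximum that defines $\varphi$, this contribution is at least $\frac12-h'/R\ge\frac14$. So (\ref{eq:rem}) implies $\int_s^{x_2-R}E[N(a)]\,da\le4\delta$. We can therefore fix $a_*\in[x_2-2R,x_2-R]$ with
\begin{equation}\label{eq:N}
 h\,E[N(a_*)]\le4h\delta/R\le\delta .
\end{equation}

\emph{Step 2: serving young jobs is costly.} Let
\[
 U_r(t)=\sum_i\big(X_i\wedge s\wedge b^0_r(a_i(t))-X_i\wedge s\wedge b_r^0(0)\big).
\]
By (\ref{eq:bx}), $dZ_r\ge dU_r\ge0$ in every system. Before $\tau(x)$, the process $U_r$ is the same in the systems $x$ and $x_2$. If $0<x-\Lambda(t)<r$, the job of largest age alone gives $W_r(t-)\ge x-\Lambda(t)$ in the system $x$.

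Let $\mathcal I=(\tau(x_1),\tau(a_*)]$, and let $U_r(\mathcal I)$ be the increment of $U_r$ over $\mathcal I$ in the system $x_2$. For $t\in\mathcal I$, the interval $(\Lambda(t),\Lambda(t)+r)$ lies in $[x_1,x_2]$, and the integral of $x-\Lambda(t)$ over it is $r^2/2$. Averaging over $x\in[x_1,x_2]$ in (\ref{eq:rem}) thus gives
\begin{equation}\label{eq:avg}
 2y\delta\ge\int_0^R\beta_0(r)\,E[U_r(\mathcal I)]\,dr .
\end{equation}

\emph{Step 3: many young jobs are served.} Let $d$ be the expected length of $\mathcal I$. It is finite because the mean busy period is. For the jobs that arrive in $\mathcal I$, the compensation formula gives
\[
 E\sum_i(X_i\wedge h)=\lambda m(h)d,\qquad E\sum_i\big(X_i\wedge s\wedge b_r^0(0)\big)=\lambda n_0(r)d .
\]
By (\ref{eq:N}), their ages at time $\tau(a_*)$ satisfy $E\sum_i(a_i\wedge h)\ge\lambda m(h)d-\delta$. During $\mathcal I$ the server also spends at least $a_*-x_1\ge y-2R$ on ages above $s$. Hence $d\ge\lambda m(h)d-\delta+\pi(y-2R)$, that is,
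\[
 d\ge\theta\big(\pi(y-2R)-\delta\big).
\]
Moreover $X_i\wedge s\wedge b^0_r(a_i)\ge a_i\wedge h$, so
\[
 E[U_r(\mathcal I)]\ge\lambda\big(m(h)-n_0(r)\big)d-\delta .
\]
Note that $\lambda\theta\beta_0(m(h)-n_0)=\theta-\beta_0$. When $\beta_0(r)\le\theta$, the last two displays give
\[
 \beta_0(r)E[U_r(\mathcal I)]\ge\pi(y-2R)\big(\theta-\beta_0(r)\big)^+-\theta\delta .
\]
When $\beta_0(r)>\theta$ this holds trivially. Substitute in (\ref{eq:avg}) and solve for $\delta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
The upper bound is Theorem~\ref{th:upper} applied to each $G\in\G(s,\mu)$, since $p$, $M$, $L$ and $u_\eta$ are common to the class.

For the lower bound, let $\sigma=2\mu/3>s$. Let $F'$ agree with $F$ on $[0,s]$, put mass $63p/64$ at $\sigma$, and put mass $p/64$ at $2\sigma$. Apply Lemma~\ref{lem:atom} with $(F',\sigma)$ in place of $(F,s)$, and with
\[
 h=h'=\sigma,\qquad R=4\sigma,\qquad y=16\sigma .
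\]
In the rest of this proof, $m$, $n_0$, $\beta_0$ and $\pi$ refer to $(F',\sigma)$. The distributions in the lemma belong to $\G(s,\mu)$, because their mean given $X>s$ is at most $\sigma+32\sigma/64=\mu$. We have
\[
 \pi\ge\frac p{64},\qquad \frac{y-2R}{2y+\theta R}\ge\frac2{9\theta},\qquad \theta-\beta_0(r)\ge\lambda\theta\big(m(\sigma)-n_0(r)\big).
\]
Let $M'=E_{F'}[(X\wedge\sigma)^2]$. By (\ref{eq:nup}), for $0<a<\sigma$,
\[
 m(\sigma)-n_0(a/2)\ge m(\sigma)-m(a)-\frac a2\big(1-F'(a)\big).
\]
The integral of the right side over $(0,\sigma)$ is $M'/2-M'/4$. Hence $\int_0^{\sigma/2}(m(\sigma)-n_0(r))\,dr\ge M'/8$, and so $\delta\ge\lambda pM'/2304$. Since $s\le\mu/2$,
\[
 M'=E[X^2;X\le s]+\tfrac49p\mu^2\ge\tfrac13(M+p\mu^2).
\]
Finally, passing from $V$ to $T$ multiplies the error by at least $1-\hat\rho$. \qed
\end{proof}

\subsection{The exact asymptotics}

\begin{proof}[of Theorem~\ref{th:exact}]
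We have $\kappa=\frac12\int_0^\infty r\,d\beta_F(r)$. It is finite by (\ref{eq:nlow}) and $E(X^2)<\infty$. It is positive because $n_F(0+)=0$ by (\ref{eq:basic}). We first show that, for each fixed $\eta\in(0,2]$,
\begin{equation}\label{eq:limits}
 \frac{\Gamma_\eta}p\to\eta^2\kappa,\qquad \frac{\Gamma_F}p\to0,\qquad \limsup_{s\to\infty}\ \sup_{G\in\G(s,\mu)}\frac{\Gamma_G}p\le\kappa .
\end{equation}
For this purpose we may enlarge $\mu$ so that $F\in\G(s,\mu)$. The estimates below are uniform over $e=\eta$ and $e=G\in\G(s,\mu)$. Since $p\mu\to0$, we have $\bb_e\to1/(1-\rho)$.

Let $C=2(1+\log K)\ge2$ and $r_s=\ell(s)/C$. Condition (H) forces $r_s\to\infty$. For $r<r_s$, inequality (\ref{eq:window}) shows that $s-\ell(s)$ is not $r$-exposed, and then that every exposed age lies in $[s-Cr,s)$. In particular, age $0$ is not exposed. By Lemma~\ref{lem:window},
\begin{equation}\label{eq:same}
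 b^e_r(0)=b^0_r(0)=c_r<s\quad\text{and}\quad n_e(r)=n_0(r)=n_F(r)\qquad\text{for }r<r_s .
\end{equation}

\emph{The term $Q_e$.} By (\ref{eq:same}), only $r\ge r_s$ contributes to $Q_e$. For such $r$, monotonicity and (\ref{eq:basic}) give
\[
 \beta_e(r)\beta_0(r)q_0(r)\ge\tfrac12\,\beta_F(r_s/2)^2\,E[(X\wedge c_{r_s/2})^2].
\]
We have $c_r\to\infty$, because $n_F(r)\to E(X)$ and the support is unbounded. So the right side tends to $E(X^2)/(2(1-\rho)^2)$, as does $\bb_e\bb_0M/2$. Hence $Q_e=o(p)$.

\emph{The term $P_e$ on $[r_s,\infty)$.} By (\ref{eq:same}) and (\ref{eq:nlow}), the measure $dn_e$ gives this range a mass of at most $\epsilon_s=2E(X-r_s/2)^++p\mu$. Our assumptions imply $s\epsilon_s\to0$. The ages below $s$ contribute at most $2ps$ to $\Phi_e-\Phi_0$, and hence $o(p)$ to this part of $P_e$.

The ages above $s$ matter only for $e=G$, where they contribute at most $p(r\wedge\mu)$ by (\ref{eq:phi}). Using (\ref{eq:nlow}) and $E_G(X-v)^+\le E(X-v)^++p\mu$, we get
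\[
 \int_{[r_s,\infty)}(r\wedge\mu)\,dn_G(r)\le r_s\epsilon_s+2\int_{r_s}^\infty E(X-r/2)^+dr+2p\mu^2\to0 .
\]
So these ages also contribute $o(p)$.

\emph{The term $P_e$ on $(0,r_s)$.} Here $d\beta_e=d\beta_F$ and $(\Phi_e-\Phi_0)(r)/p\le(2C+1)r$, which is integrable against $d\beta_F$. By dominated convergence it suffices to consider a fixed $r$. By (H), $\Fb(a)=(1+o(1))p$ uniformly for $a\in[s-Cr,s]$.
\begin{enumerate}
\item On this interval, $\psi^0_r(a)-\psi^0_r(s)=p(s-a)/r+o(p)$. Hence, for $s-Cr\le a<s$, we have $\varphi_r^0(a)=o(p)$ and $\varphi^\eta_r(a)=p(\eta-(s-a)/r)^++o(p)$. Since $C\ge\eta$, it follows that $(\Phi_\eta-\Phi_0)(r)/p\to\eta^2r/2$.
\item By (\ref{eq:phi}), for every $G$,
\[
 (\Phi_G-\Phi_0)(r)\le\int_{s-Cr}^\infty\varphi^G_r(a)\,da\le\frac r2\Fb(s-Cr)=(1+o(1))\frac{pr}2 .
\]
\item Fix $\varepsilon>0$. Since $\Fb(b)/\Fb(b+\varepsilon)\to1$, we have $\psi^F_r(b+\varepsilon)<\psi^F_r(b)$ for all large $b$. For large $a$ this gives $b^F_r(a)\le a+\varepsilon$, and so $\varphi^F_r(a)\le\Fb(a)-\Fb(a+\varepsilon)$. Hence $(\Phi_F-\Phi_0)(r)\le\varepsilon\Fb(s-Cr)$ for large $s$. As $\varepsilon$ is arbitrary, $(\Phi_F-\Phi_0)(r)=o(p)$.
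\end{enumerate}
This proves (\ref{eq:limits}).

\emph{The term $D_\eta$.} By (\ref{eq:D}) and (\ref{eq:limits}), $\limsup D_\eta/p\le c\eta^2\kappa$ for $1<c\le2$, and $\liminf D_\eta/p\ge c\eta^2\kappa$ for $0<c<1$. Thus $D_\eta/p\to\eta^2\kappa$ for fixed $\eta\in(0,1]$. If $\eta\to0$, then $D_\eta\le\eta\Gamma_2=o(p)$.

\emph{The matching lower bound.} Fix $h$, then $h'$ and $R$ as in Lemma~\ref{lem:atom}, and apply that lemma with $y=s/2$. The distributions $G_x$ belong to $\G(s,\mu)$ since $x\le2s$, and their loads tend to $\rho$ uniformly. Let $N_B$ be the number of jobs in a busy period under $F$. Splitting according to the first long job and using monotone convergence,
\[
 \frac\pi p=\sum_{k\ge1}P(N_B\ge k,\ X_1,\dots,X_{k-1}\le s)\to E(N_B)=\frac1{1-\rho}.
\]
Since $\beta_0\le\beta_F$, the lemma yields
\[
 \liminf_{s\to\infty}\frac{\Delta(s,\mu)}p\ge\frac12\int_0^R\Big(\frac1{1-\lambda m(h)}-\beta_F(r)\Big)^+dr .
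\]
The right side tends to $\kappa$ when $R\to\infty$ and then $h\to\infty$.

On the other hand, letting $\eta\downarrow0$ in (\ref{eq:dec}) gives $\Delta(s,\mu)\le\sup_G\Gamma_G$. With (\ref{eq:limits}), both $\Delta(s,\mu)/p$ and $\sup_G\Gamma_G/p$ tend to $\kappa$. All the claims now follow from (\ref{eq:dec}). \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
Regular variation makes $L$ bounded. Karamata's theorem \cite{bgt} gives $E(X-a)^+\sim a\Fb(a)/(\alpha-1)$, and also $M=\Theta(s^2p)$ when $\alpha<2$. Thus $\mu=\Theta(s)$, $p\mu^2=O(M)$ and $\hat\rho\to\rho$. Theorems~\ref{th:upper}--\ref{th:exact} then give every claim except the lower bound on $\Err(u_1,F)$ for $\alpha<2$.

For that bound, Lemma~\ref{lem:dec} gives $\Err(u_1,F)\ge P_F$. If $a\in[s,2s]$ and $r\ge ks$, then $\varphi_r^0(a)=0$ and
\[
 \varphi_r^F(a)\ge\Fb(2s)-\Fb(3s)-2p/k .
\]
For a large constant $k$ the right side is $\Omega(p)$. So $\Phi_F-\Phi_0=\Omega(sp)$ uniformly on $[ks,\infty)$. By (\ref{eq:nup}) with $a=2ks$,
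\[
 \bb_F-\beta_F(ks)\ge\lambda\big(E(X-2ks)^+-ks\Fb(2ks)\big)=\Omega(sp).
\]
Multiplying the two estimates gives $P_F=\Omega(s^2p^2)$. \qed
\end{proof}

\section{Conclusion}

Truncation costs much less than the time that long jobs spend at low priority, because an optimal policy incurs the same cost to first order. For regularly varying tails and a fixed load, PO-LCFS has the best worst-case order among policies that do not know the tail and keep no memory between busy periods. Under the assumptions of Theorem~\ref{th:exact} it misses the best constant by a factor of two, and lowering the weight of the truncated jobs removes this factor. We have not determined the exact constant for infinite variance, the sharp dependence on the load in heavy traffic, or the distributions for which the factor $L$ is needed.

\end{document}
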